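# The Least-core Determines the Nucleolus of Unit-Capacity Threshold Path Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the owners of a network cooperate, the nucleolus prescribes how they share the reward for connecting a source to a sink. We ask how it changes when a winning coalition must supply $k$ units of flow instead of one. Each player owns one arc of unit capacity, and payoffs range over the nonnegative efficient vectors. We prove that in these games, and in every simple game with the integer rounding property, the nucleolus is one fixed function of the least-core. If public arcs are absent or uncapacitated, all thresholds below the maximum flow value give the same nucleolus. With integer capacities on the public arcs, a network with $n$ players has $O(n^{2/3})$ different nucleoli over all thresholds, and this order is tight. Among simple games with a nonempty integral CS-core, we characterize those whose nucleolus stays independent of the threshold under every subdivision of the players. For these games we also determine which revenue functions preserve the nucleolus.

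## 1 Introduction

Agents who sell a joint service must agree on how to divide its price. The least-core consists of the divisions that treat the worst-off coalition as well as possible, and the nucleolus selects one of them. Both are computed from what each coalition could earn alone. One therefore expects them to change when the customer changes the order.

In this paper the agents own the arcs of a network. In a *path cooperative game* (PC-game), a coalition wins if it contains a path from the source to the sink. In the *flow game* of Kalai and Zemel [15], it is paid for every unit of flow it can carry. Fang, Li, Shan and Sun [8] showed that on a unit-capacity network the two games have the same nucleolus, up to scale. They also showed that the least-core of the first game is the scaled core of the second. We ask whether the first coincidence follows from the second, and which other contracts give the same division. Our basic model is the *threshold path game* (TP-game), in which a coalition must carry $k$ units.

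Threshold versions of monotone games were introduced by Aziz *et al.* [1]. Bachrach [3] gave least-core algorithms for threshold flow games with unit capacities, and Aziz and Sørensen [2] did so for path games and their duals. The nucleolus of a unit-capacity flow game can be computed in polynomial time [6, 23], even with public arcs and an empty core [18]. The closest result on thresholds is due to Fang, Li, Sun, Zhang and Zhang [9]. They found that the nucleolus of a threshold matching game is independent of the threshold on bipartite graphs and on graphs with a perfect matching. Their argument extends a single edge by edges of a fixed matching. It does not transfer to paths, since one path may use up an entire minimum cut.

In general, two games with the same core can have different nucleoli [19]. Núñez [21] proved that this cannot happen for two assignment games. Recently, Liu, Xiao and Fang [17, Lemma 5.2] expressed integer directions as sums of excesses in the $S$-$T$ connector packing game with a nonempty core. The proof of Theorem 2 below uses the same packing argument, extended to least-cores of simple games with the rounding property.

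Our contribution has four parts. Throughout, $f$ denotes the largest attainable threshold.

1. In every simple game with the integer rounding property, the nucleolus is a canonical point of the least-core (Theorem 2). This includes all TP-games. It fails for games that have only the fractional max-flow min-cut property.
2. If public arcs are absent or uncapacitated, the nucleolus of a TP-game is the same for all $1\le k<f$ (Theorem 3). With capacitated public arcs and $n$ players, it takes $\Theta(n^{2/3})$ values in the worst case (Theorem 4).
3. Take any simple game with a nonempty integral CS-core, and require $k$ disjoint winning coalitions. The nucleolus is independent of $k<f$ under all subdivisions of the players if and only if $k=1$ and $k=f-1$ give the same least-core (Theorem 5). For ports of connected binary matroids, independence holds hereditarily exactly in the regular case (Theorem 6).
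4. When the condition in item 3 holds, a single number attached to a revenue function decides whether it preserves the nucleolus (Theorem 7).

Theorem 3 contains the nucleolus identity of [8] and, for $k<f$, the bipartite case of [9]. We do not recover the nonbipartite case of [9].

Section 2 collects definitions and two lemmas. Section 3 introduces TP-games, Section 4 describes their least-core, and Section 5 treats their nucleolus. Section 6 deals with general threshold games and revenue functions.

## 2 Preliminaries

A game $\Gamma=(N,\gamma)$ has a finite player set $N$ and a function $\gamma:2^N\to\mathbb R$ with $\gamma(\emptyset)=0$. All games below are monotone. We write $x(S)=\sum_{i\in S}x_i$, let $\chi^S$ be the indicator vector of $S$, and put $\mathbf 1=\chi^N$. A *payoff vector* is a vector $x\ge0$ with $x(N)=\gamma(N)$. The *excess* of $S$ is $e(x,S)=x(S)-\gamma(S)$.

**Core and least-core.** The core $\mathcal C(\Gamma)$ consists of the payoff vectors with no negative excess. The least-core $\mathcal{LC}(\Gamma)$ consists of the payoff vectors maximizing $\min_{S\subseteq N}e(x,S)$. If $\varepsilon^*$ is this maximum, the *slack* of $S$ is the function $e(\cdot,S)-\varepsilon^*$ on $\mathcal{LC}(\Gamma)$. As in [8], the minimum includes $S=\emptyset$, so a nonempty core equals the least-core.

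**Nucleolus.** The nucleolus $\eta(\Gamma)$ is the payoff vector whose nondecreasingly ordered list of excesses is lexicographically largest. The prenucleolus of a monotone game is nonnegative [22], so it equals $\eta(\Gamma)$. When all single players have value zero, $\eta(\Gamma)$ is also the nucleolus over imputations.

Let $\mathcal F$ be a finite family of nonnegative affine functions on a polytope $X$. Functions that agree on $X$ are identified. Put $X_0=X$. While some member of $\mathcal F$ is nonconstant on $X_r$, put
$$X_{r+1}=\operatorname*{argmax}_{x\in X_r}\ \min\{h(x):h\in\mathcal F\text{ is nonconstant on }X_r\}.\tag{1}$$
The dimension drops in each round. When $X$ is the least-core and $\mathcal F$ is the family of slacks, the process ends with $\{\eta(\Gamma)\}$ [19].

We say that $\mathcal F$ *generates* $\mathcal G$ if every member of $\mathcal G$ is a finite sum of members of $\mathcal F$ plus a nonnegative constant. Repeated summands and the empty sum are allowed. Two families are *equivalent* if each generates the other. The following lemma is a form of Huberman's argument for discarding inessential coalitions [13].

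**Lemma 1.** *Equivalent families of nonnegative affine functions on $X$ give the same sets $X_r$ in (1).*

*Proof.* A sum that is nonconstant on $X_r$ has a summand that is nonconstant on $X_r$, and this summand is at most the sum. Hence the minima in (1) for the two families agree at every point. ∎

We also use Kohlberg's criterion [16, 22]. An efficient vector $x$ is the prenucleolus if and only if
$$\operatorname{cone}\{\chi^S:e(x,S)\le\alpha\}+\mathbb R\mathbf 1\quad\text{is a linear subspace for every }\alpha\in\mathbb R.\tag{2}$$

**Simple games.** A game is *simple* if $\gamma$ takes values in $\{0,1\}$ and $\gamma(N)=1$. Coalitions of value $1$ are *winning*. Let $\lambda(\Gamma)$ be the maximum of $\min\{x(S):S\text{ winning}\}$ over payoff vectors $x$. This number is rational, and $\mathcal{LC}(\Gamma)$ is the set of payoff vectors attaining it.

**Lemma 2.** *Let $\Gamma$ be simple, with $\lambda=\lambda(\Gamma)$ and $X=\mathcal{LC}(\Gamma)$.*

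1. *There is a probability distribution $p$ on the winning coalitions with $\sum_Sp_S\chi^S\le\lambda\mathbf 1$. Every $T$ in its support satisfies $x(T)=\lambda$ on $X$.*
2. *The family of slacks is equivalent to $\mathcal F_\Gamma=\{x(S)-\lambda:S\text{ winning}\}\cup\{x_i:i\in N\}$.*

*Proof.* The minimax theorem gives $p$. For $x\in X$, every winning $S$ has $x(S)\ge\lambda$, while $\sum_Sp_Sx(S)\le\lambda$. This proves the first statement.

The slack of $S$ is $x(S)-\lambda$ if $S$ wins and $x(S)+1-\lambda$ otherwise. So $\mathcal F_\Gamma$ generates the slacks, and it remains to generate $x_i$. If $\lambda<1$, some $T$ in the support of $p$ avoids $i$, and $x_i$ is the slack of $T\cup\{i\}$. If $\lambda=1$, then $x_i$ is the slack of $\{i\}$ plus $\gamma(\{i\})$. ∎

A simple game has the *integer rounding property* [4] if the following holds for all $w\in\mathbb Z_+^N$ and all integers $m\ge1$. Whenever $w\ge\sum_S\mu_S\chi^S$ for nonnegative weights $\mu_S$ on winning coalitions with total $m$, there are winning coalitions $S_1,\dots,S_m$ with $w\ge\sum_j\chi^{S_j}$.

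The *max-flow min-cut property* is stronger. It says that for every $w\in\mathbb Z_+^N$, the largest number of winning coalitions that fit under $w$ equals the least $w$-weight of a set meeting all winning coalitions.

**CS-core.** The *superadditive cover* $\Gamma^*$ of a simple game assigns to $S$ the largest number of disjoint winning coalitions in $S$. The payoffs in the core with coalition structures (CS-core) of $\Gamma$ form exactly $\mathcal C(\Gamma^*)$; see [8, Lemma 2]. We call the CS-core *integral* if this polytope has integer vertices.

## 3 Threshold Path Game and Its Core

Let $D=(V,E;s,t)$ be a directed network with a set $N\subseteq E$ of $n$ *private* arcs, each of capacity $1$. Every other arc $e$ is *public* and has capacity $u_e\in\mathbb Z_+\cup\{\infty\}$. For $S\subseteq N$, let $\rho(S)$ be the maximum value of a flow using $S$ and the public arcs. We assume that $f=\rho(N)$ is finite.

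**Definition 1 (Threshold path game).** For an integer $k$ with $\rho(\emptyset)<k\le f$, the TP-game $\Gamma_k$ is the simple game on $N$ in which $S$ wins if and only if $\rho(S)\ge k$.

We call $D$ *plain* if all its public arcs, if any, have infinite capacity. Then $\rho(\emptyset)=0$, the game $\Gamma_1$ is the PC-game, and its superadditive cover $\Gamma^*=(N,\rho)$ is the flow game.

Plain networks include the vertex and undirected models. A player who owns a vertex is represented by splitting the vertex into the two ends of a private arc, with the original arcs made public and uncapacitated. A player who owns an undirected edge $vw$ is represented by a new private arc $ab$, together with uncapacitated public arcs $va,wa,bv,bw$.

A simple game has a nonempty core exactly when some player belongs to every winning coalition. Removing a player lowers $\rho$ by at most one. Hence the core of $\Gamma_k$ is empty whenever $k<f$.

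We need the following rounding property of flows, which goes back to Fulkerson and Weinberger [11].

**Proposition 1.** *Every TP-game has the integer rounding property.*

*Proof.* Let $w\ge\sum_S\mu_S\chi^S$ with $\sum_S\mu_S=m$. For each winning $S$, take a flow of value $k$ using $S$ and the public arcs. The $\mu$-combination of these flows has value $mk$. It is at most $\min\{w_e,m\}$ on a private arc $e$ and at most $mu_e$ on a public one. There is therefore an integer flow $\psi$ with the same value and bounds.

By flow integrality, there is an integer flow $\psi_1$ of value $k$ with $\lfloor\psi/m\rfloor\le\psi_1\le\lceil\psi/m\rceil$. It respects the capacities of $D$. Since $j-\lfloor j/m\rfloor$ is nondecreasing in the integer $j$, the flow $\psi-\psi_1$ respects $m-1$ times these capacities. Repeating, we write $\psi$ as a sum of $m$ feasible integer flows of value $k$. Their sets of private arcs are the required coalitions. ∎

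## 4 Least-core of TP-Games

The least-core of a simple game can be read off at the point where the diagonal enters the convex hull of the winning coalitions.

**Lemma 3.** *Suppose that the convex hull of the indicator vectors of the winning coalitions is*
$$P=\{y\in[0,1]^N:y(B_j)\ge b_j\text{ for }j\in J\},$$
*where $J$ is finite and the sets $B_j$ are nonempty. If $\lambda=\max_jb_j/|B_j|$ lies in $(0,1)$, then $\lambda(\Gamma)=\lambda$ and*
$$\mathcal{LC}(\Gamma)=\operatorname{conv}\{\chi^{B_j}/|B_j|:b_j=\lambda|B_j|\}.$$

*Proof.* Since $\lambda\mathbf 1\in P$, every payoff vector $x$ satisfies $\min_{y\in P}x\cdot y\le\lambda$. Equality holds exactly when $\lambda\mathbf 1$ is a minimizer. By duality, this means that $x$ is a nonnegative combination of the constraints tight at $\lambda\mathbf 1$. None of the bounds $0\le y_i\le1$ is tight there. ∎

For an $(s,t)$-cut $C$ of finite capacity, let $u(C)$ be the total capacity of its public arcs. If the private arcs are given capacity $\lambda$, the maximum flow value becomes
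$$\varphi(\lambda)=\min_C\bigl(\lambda|C\cap N|+u(C)\bigr).\tag{3}$$
This function is concave, nondecreasing and piecewise linear, with $\varphi(0)=\rho(\emptyset)$ and $\varphi(1)=f$. For $\rho(\emptyset)<k<f$, there is thus a unique $\lambda_k\in(0,1)$ with $\varphi(\lambda_k)=k$.

**Theorem 1.** *Let $\rho(\emptyset)<k<f$. Then $\lambda(\Gamma_k)=\lambda_k$ and*
$$\mathcal{LC}(\Gamma_k)=\operatorname{conv}\Bigl\{\frac{\chi^{C\cap N}}{|C\cap N|}:C\text{ attains the minimum in (3) at }\lambda_k\Bigr\}.$$

*Proof.* A vector $y\in[0,1]^N$ satisfies $y(C\cap N)\ge k-u(C)$ for all cuts $C$ exactly when there is a flow of value $k$ with private capacities $y$. Such a flow is a convex combination of feasible integer flows of value $k$ in $D$. Hence $y$ dominates a convex combination of winning indicator vectors. Since supersets of winning coalitions win, $y$ is itself such a combination.

The cut inequalities therefore describe $P$. Cuts without private arcs have $u(C)\ge f>k$ and can be omitted. Now apply Lemma 3. ∎

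## 5 Nucleolus of TP-Games

We first define a point of a polytope without reference to any game. For a nonempty rational polytope $X\subseteq\mathbb R_+^N$, let $\mathcal H(X)$ be the family of all functions $a\cdot x+b$, with $a\in\mathbb Z^N$ and $b\in\mathbb Z$, that are nonnegative on $X$.

The pairs $(a,b)$ are the integer points of a rational polyhedral cone. By Gordan's lemma, finitely many members generate $\mathcal H(X)$, so (1) is well defined for this family. The process ends in a single point, because every $x_i$ belongs to $\mathcal H(X)$.

**Definition 2 (Lattice centre).** The *lattice centre* $c(X)$ is the point obtained by applying (1) to $X$ and $\mathcal H(X)$.

For lattice polytopes, the first round is familiar from Fine adjunction theory [12].

**Theorem 2.** *If a simple game $\Gamma$ has the integer rounding property, then*
$$\eta(\Gamma)=c(\mathcal{LC}(\Gamma)).$$
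*In particular, two TP-games with the same least-core have the same nucleolus, whatever their networks, public capacities and thresholds.*

*Proof.* Let $X$, $\lambda$ and $p$ be as in Lemma 2. By Lemmas 1 and 2, it suffices to show that $\mathcal F_\Gamma$ and $\mathcal H(X)$ are equivalent. For $T$ in the support of $p$, we have $x(S)-\lambda=x(S)-x(T)$ on $X$. Thus $\mathcal F_\Gamma\subseteq\mathcal H(X)$.

Conversely, let $h\in\mathcal H(X)$. Since $x(N)=1$, we may write $h(x)=a\cdot x$ with $a\in\mathbb Z^N$. The cone over $X$ is given by $x\ge0$ and $x(S)\ge\lambda x(N)$ for all winning $S$. Farkas' lemma gives weights $\mu_S\ge0$ with
$$a\ge\sum_S\mu_S(\chi^S-\lambda\mathbf 1).$$
Put $\mu=\sum_S\mu_S$, and choose a positive integer $m\ge\mu$ such that $m\lambda$ is an integer. Then $w=a+m\lambda\mathbf 1$ is an integer vector, and
$$w\ \ge\ \sum_S\mu_S\chi^S+(m-\mu)\lambda\mathbf 1\ \ge\ \sum_S\bigl(\mu_S+(m-\mu)p_S\bigr)\chi^S.$$
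The weights on the right are nonnegative and sum to $m$. By the rounding property, $w=\sum_{j=1}^m\chi^{S_j}+w'$ with winning $S_j$ and $w'\in\mathbb Z_+^N$. On $X$ this gives
$$h(x)=\sum_{j=1}^m\bigl(x(S_j)-\lambda\bigr)+\sum_{i\in N}w'_ix_i.$$
So $\mathcal F_\Gamma$ generates $\mathcal H(X)$. The last statement follows from Proposition 1. ∎

The rounding hypothesis cannot be dropped.

**Example 1.** Take nine players in three groups $U_i=\{r_i,a_i,b_i\}$, $i=1,2,3$, and put $U_0=\{r_1,r_2,r_3\}$. A *transversal* consists of one player from each group. The minimal winning coalitions of $\Gamma^A$ are the transversals meeting $U_0$. Those of $\Gamma^B$ are the transversals meeting $U_0$ in an odd number of players.

The twelve transversals meeting $U_0$ once cover each player four times. Hence $\lambda\le1/3$ in both games, and $\chi^{U_1}/3$ attains this bound. On the least-core, all twelve therefore receive exactly $1/3$. Solving these equations gives
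$$x=\frac13\sum_{i=0}^3\alpha_i\chi^{U_i},\qquad\sum_{i=0}^3\alpha_i=1.$$
Here $3x_{a_i}=3x_{b_i}=\alpha_i$ and $3x_{r_i}=\alpha_0+\alpha_i$. A transversal $S$ satisfies $3x(S)-1=(|S\cap U_0|-1)\alpha_0$. Thus both least-cores are the simplex $\alpha\ge0$.

The first round of (1) maximizes $\min\{\alpha_0,\alpha_1,\alpha_2,\alpha_3\}$ for $\Gamma^A$, and $\min\{2\alpha_0,\alpha_1,\alpha_2,\alpha_3\}$ for $\Gamma^B$. The two nucleoli are
$$\alpha=\tfrac14(1,1,1,1)\qquad\text{and}\qquad\alpha=\tfrac17(1,2,2,2).$$

The game $\Gamma^A$ is a TP-game with $k=3$. Its network has public arcs $sv_i$ of capacity $1$, a public arc $vt$ of capacity $2$, private arcs $r_i=v_it$, and parallel private arcs $a_i,b_i$ from $v_i$ to $v$. Hence $\eta(\Gamma^B)\ne c(\mathcal{LC}(\Gamma^B))$. The game $\Gamma^B$ is the clutter $Q_6$ of [24] with three elements doubled, so it has the fractional max-flow min-cut property.

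We now vary the threshold.

**Theorem 3.** *Let $\rho(\emptyset)<k,k'<f$. If $\varphi$ is affine on an open interval containing $\lambda_k$ and $\lambda_{k'}$, then $\eta(\Gamma_k)=\eta(\Gamma_{k'})$. On a plain network with $f\ge2$,*
$$\eta(\Gamma_1)=\eta(\Gamma_2)=\dots=\eta(\Gamma_{f-1})=\eta(\Gamma^*)/f.$$

*Proof.* A line in (3) that touches $\varphi$ inside the interval coincides with $\varphi$ on the whole interval. So the same cuts attain the minimum at $\lambda_k$ and $\lambda_{k'}$, and Theorems 1 and 2 apply.

On a plain network $\varphi(\lambda)=f\lambda$, which gives all equalities but the last. Since $\lambda(\Gamma_1)=1/f$, the substitution $z=fx$ maps $\mathcal{LC}(\Gamma_1)$ onto $\mathcal C(\Gamma^*)$. It turns $f\mathcal F_{\Gamma_1}$ into the functions $z_i$ and $z(S)-1$ for winning $S$. Each of these is an excess of $\Gamma^*$ plus a nonnegative constant. Conversely, splitting $S$ into $\rho(S)$ winning coalitions and single players writes $z(S)-\rho(S)$ as a sum of them. Lemma 1 gives the last equality. ∎

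On plain networks, the flow game algorithms of [6, 23] therefore compute the nucleolus for every threshold below $f$.

*Remark.* The unit capacity of the private arcs is needed. For three parallel private arcs of capacities $2,1,1$, thresholds $1$ and $2$ give the nucleoli $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac14,\frac14)$.

A network can admit $n$ different thresholds. With capacitated public arcs the nucleolus may depend on the threshold, but it takes far fewer than $n$ values.

**Theorem 4.** *On a network with $n$ private arcs, $\eta(\Gamma_k)$ takes at most $3n^{2/3}+2$ values as $k$ varies. There are arbitrarily large networks on which it takes $\Omega(n^{2/3})$ values.*

*Proof.* The count follows Jarník's argument for convex lattice polygons [14]. At a breakpoint of $\varphi$ in $(0,1)$, the slope falls by an integer $q$ and the intercept rises by an integer $a$. The breakpoint is $a/q$, so $0<a<q$.

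The numbers $q$ sum to at most $n$. Hence at most $n^{2/3}$ breakpoints have $q>n^{1/3}$. At most $n^{2/3}/2$ fractions in $(0,1)$ have $q\le n^{1/3}$. The number $b$ of breakpoints is thus at most $\frac32n^{2/3}$. They divide $(0,1)$ into $b$ points and $b+1$ open intervals. By Theorem 3, and counting $k=f$ separately, there are at most $2b+2$ nucleoli.

For the lower bound, fix an integer $R\ge2$. For each reduced fraction $a/q\in(0,1)$ with $q\le R$, create a vertex $v$, a bundle of $q$ private arcs $sv$, and a public arc $vt$ of capacity $a$. Add $2R^2$ private arcs $st$. Then $n=O(R^3)$ and
$$\varphi(\lambda)=2R^2\lambda+\sum_{a/q}\min\{q\lambda,a\}.$$
There are $\Omega(R^2)$ fractions, and they divide $(0,1)$ into open intervals of length at least $1/R^2$. The function $\varphi$ rises by at least $2$ across each interval, so each contains some $\lambda_k$.

At this $\lambda_k$ the minimum cut is unique. Its private arcs are the arcs $st$ and the bundles with $a/q>\lambda_k$. By Theorem 1, the nucleolus is uniform on this set, and different intervals give different sets. ∎

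## 6 Nucleolus of General Threshold Games

We now ask which simple games behave like path games. Let $\Gamma$ be a simple game with superadditive cover $\Gamma^*=(N,\rho)$, and put $f=\rho(N)$. Let $\Gamma_k$ be the game in which $S$ wins when $\rho(S)\ge k$. This agrees with our notation for plain networks. We call $\Gamma$ *threshold-invariant* if $\eta(\Gamma_k)$ is the same for all $1\le k<f$.

Suppose that $f\ge2$ and that $Q=\mathcal C(\Gamma^*)$ is nonempty. Fix a partition of $N$ into $f$ winning coalitions, called *blocks*. Each block receives exactly $1$ at every point of $Q$. For $1\le k<f$, put
$$Q_k=\{z\ge0:z(N)=f,\ z(S)\ge k\text{ whenever }\rho(S)\ge k\}.$$
Averaging over the members of a packing gives $Q=Q_1\subseteq\dots\subseteq Q_{f-1}$. Under any payoff vector of $\Gamma_k$, the $k$ lightest blocks receive at most $k/f$. Since $Q_k\ne\emptyset$, we obtain
$$\lambda(\Gamma_k)=k/f,\qquad\mathcal{LC}(\Gamma_k)=Q_k/f.\tag{4}$$

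Write $\sigma_S(z)=z(S)-\rho(S)$. The next lemma takes the place of the rounding property. Its last step is the usual peeling argument for compressed polytopes; compare [25].

**Lemma 4.** *Suppose that $Q$ is nonempty and integral, and that $Q_{f-1}=Q$. Then for each $1\le k<f$, the family $\{\sigma_T:\rho(T)=k\}$ generates $\mathcal H(Q)$.*

*Proof.* If $Q$ is a point, all functions are constant and there is nothing to prove. Otherwise let $F$ be a facet of $Q$. It is defined by one of the inequalities of $Q_{f-1}$. On $Q$, the coordinate $z_i$ equals $z(S)-(f-1)$, where $S$ consists of $i$ and the blocks avoiding $i$. So in every case $F$ is the zero set in $Q$ of a function
$$h_F(z)=z(S)-(f-1),\qquad\rho(S)\ge f-1.$$
Since $z(S)\le f$ and $Q$ is integral, $h_F$ equals $1$ at every vertex outside $F$.

Partition $S$ into winning coalitions $S_1,\dots,S_{f-1}$, so that $h_F=\sum_j(z(S_j)-1)$. Each summand is nonnegative on $Q$ and hence vanishes on $F$. As $F$ is a facet, each is a multiple of $h_F$ on $Q$. At a vertex outside $F$, the summands are nonnegative integers with sum $1$. Therefore one summand equals $h_F$ and the others vanish on $Q$.

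Let $T$ be the union of the exceptional $S_j$ and $k-1$ of the others. Then $z(T)-k=h_F$ on $Q$. At a point of $F$ we have $k\le\rho(T)\le z(T)=k$. Thus $\rho(T)=k$ and $h_F=\sigma_T$.

Finally, let $h\in\mathcal H(Q)$ be nonzero. Its zero set is a proper, possibly empty, face of $Q$, and so lies in a facet $F$. At every vertex outside $F$ we have $h\ge1=h_F$. Hence $h-h_F\in\mathcal H(Q)$. Induction on the sum of the values of $h$ at the vertices completes the proof. ∎

A *subdivision* of $\Gamma$ replaces each player by one or more *parts*. A coalition wins if the original players all of whose parts it contains form a winning coalition of $\Gamma$. In a network, this replaces private arcs by paths.

**Theorem 5.** *Let $\Gamma$ be a simple game with $f\ge2$ and a nonempty integral CS-core. The following are equivalent.*

- *(a) $\mathcal{LC}(\Gamma_1)=\mathcal{LC}(\Gamma_{f-1})$.*
- *(b) Every subdivision of $\Gamma$, including $\Gamma$ itself, is threshold-invariant.*

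*If they hold, then $\eta(\Gamma_k)=\eta(\Gamma^*)/f$ for $1\le k<f$. The implication from (b) to (a) needs only a nonempty CS-core.*

*Proof.* Let $\Gamma'$ be a subdivision. It has the same $f$, and $Q'_k$ consists of the nonnegative vectors whose sums over the parts of each player form a point of $Q_k$. In particular, $Q'$ is the convex hull of the vectors obtained from a vertex $z$ of $Q$ by giving each $z_i$ to one part of $i$. So nonemptiness, integrality and (a) all pass to $\Gamma'$.

Assume (a). By the preceding paragraph, it suffices to treat $\Gamma$. Substitute $z=fx$ and multiply the slacks of $\Gamma_k$ by $f$. By (4), they become the functions $z(S)-k$ for $\rho(S)\ge k$ and $z(S)+f-k$ for $\rho(S)<k$, on $Q$. They belong to $\mathcal H(Q)$ and generate it by Lemma 4. The same holds for the slacks $\sigma_S$ of $\Gamma^*$. Lemma 1 gives
$$f\eta(\Gamma_k)=c(Q)=\eta(\Gamma^*).$$

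Now assume that $Q\ne\emptyset$ and that (a) fails. Choose a rational point $x^*$ in the relative interior of $Q_{f-1}/f$ and outside $Q/f$. Choose a positive integer $m$ such that all $mx_i^*$ are even integers. Divide each player $i$ with $x_i^*>0$ into $mx_i^*$ parts, and leave the other players undivided. Let $x'$ give $1/m$ to each of these $m$ parts and $0$ to the undivided players. Then $x'$ lies in $X'=\mathcal{LC}(\Gamma'_{f-1})$. We show that the first round of (1), applied to $\mathcal F_{\Gamma'_{f-1}}$, returns $x'$.

By Lemma 2(1), every member of this family is an integer linear function on $X'$. Its value at $x'$ is therefore a multiple of $1/m$.

Suppose that a member vanishes at $x'$. If it is a coordinate, it belongs to a player with $x_i^*=0$. If it comes from a winning coalition $S$, then the players wholly contained in $S$ receive exactly $(f-1)/f$ under $x^*$, and $S$ contains no further parts. Since $x^*$ is relatively interior, either equality holds throughout $Q_{f-1}/f$. So the member vanishes on $X'$. Consequently, every nonconstant member is at least $1/m$ at $x'$.

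The payoff of each of the $m$ parts is nonconstant on $X'$, because it can be moved to another part of the same player. At any point of $X'$ other than $x'$, one of these payoffs is below $1/m$. Hence $\eta(\Gamma'_{f-1})=x'$. But $x'\notin\mathcal{LC}(\Gamma'_1)$, since $x^*\notin Q/f$. Thus (b) fails. ∎

Condition (a) can be checked on a single polytope.

**Proposition 2.** *Let $f\ge2$, and suppose that $\rho(S)=\min_{B\in\mathcal B}|S\cap B|$ for all $S$ and some family $\mathcal B$. If*
$$\{y\in[0,1]^N:y(B)\ge f-1\text{ for all }B\in\mathcal B\}\tag{5}$$
*is integral, then $\Gamma$ has a nonempty integral CS-core and satisfies (a).*

*Proof.* The vectors $\chi^B$ with $B\in\mathcal B$ and $|B|=f$ lie in $Q$. By Lemma 3 and (4), their convex hull is $Q_{f-1}$, which contains $Q$. ∎

Plain networks satisfy this hypothesis by the proof of Theorem 1. So do two other games on the arcs of a digraph, which are therefore threshold-invariant.

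- *The cut game.* A coalition wins if it meets every $(s,t)$-path. Take $\mathcal B$ to be the family of these paths. The distance layers for the lengths $\chi^S$ give the formula for $\rho$. The polytope (5) is the projection of the totally unimodular system $\pi_w-\pi_v\le y_{vw}$, $\pi_s=0$, $\pi_t=f-1$, $0\le y\le\mathbf 1$.
- *The broadcast game.* A coalition wins if it contains a spanning arborescence rooted at $s$. Take $\mathcal B$ to be the family of cuts entering nonempty vertex sets that avoid $s$. The formula for $\rho$ is Edmonds' theorem [7], and (5) is integral by Frank's theorem [10].

**Games on binary matroids.** Let $\ell$ be an element of a matroid $M$ that is neither a loop nor a coloop. The *port* of $M$ at $\ell$ is the simple game on the other elements in which $S$ wins if it spans $\ell$. Undirected path games are the ports of graphic matroids.

A *derived game* is the port at $\ell$ of a matroid obtained from $M$ by deletions, contractions, and parallel or series extensions of other elements, with $\ell$ remaining neither a loop nor a coloop. Series extension is subdivision.

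We use three known results, where $F_7$ is the Fano matroid.

- A binary port has the max-flow min-cut property if and only if $M$ has no $F_7^*$ minor containing $\ell$. The port of $F_7^*$ is $Q_6$ (Seymour [24]).
- A connected binary matroid that is not regular has an $F_7$ or $F_7^*$ minor containing any given element (Bixby [5]).
- Let a totally unimodular matrix $A$ represent $M$, and let $y\ge0$ and $k\ge0$. There is a vector $\psi$ with $A\psi=0$, $\psi_\ell=k$ and $|\psi_i|\le y_i$ for $i\ne\ell$ if and only if $y(B)\ge k$ for every cocircuit $B\cup\{\ell\}$ (Minty [20]).

**Theorem 6.** *Let $\Gamma$ be a port of a connected binary matroid $M$.*

1. *In every derived game the nucleolus is the lattice centre of the least-core if and only if $\Gamma$ has the max-flow min-cut property.*
2. *Every derived game is threshold-invariant if and only if $M$ is regular.*

*Proof.* The max-flow min-cut property passes to derived games and implies the rounding property, so Theorem 2 applies. If the property fails, Seymour's theorem shows that the game $\Gamma^B$ of Example 1 is a derived game. This proves the first statement.

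Suppose that $M$ is regular. The allowed operations preserve regularity, so it suffices to verify the hypothesis of Proposition 2 for a regular port with $f\ge2$. Let $\mathcal B$ consist of the sets $B$ in Minty's theorem.

For integer $k$ and $y\le\mathbf 1$, total unimodularity writes $\psi$ as a convex combination of integer solutions that conform to it in sign, have $\ell$-entry $k$, and have all other entries in $\{0,\pm1\}$. Each of these decomposes conformally into signed circuits, so its support contains $k$ disjoint winning coalitions. Taking $y=\chi^S$ gives the formula for $\rho$. Taking $k=f-1$ shows that each point of (5) dominates a convex combination of its integer points. Hence (5) is integral.

Suppose that $M$ is not regular. By Bixby's theorem, either $\Gamma^B$ or the port of $F_7$ is a derived game. Both have $f=3$. By Theorem 5, it suffices to show that $\emptyset\ne Q\ne Q_2$ in each.

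In $\Gamma^B$, we have $\chi^{U_1}\in Q$. Let $z$ be $0$ on $U_0$ and $1/2$ elsewhere. Every minimal winning coalition other than $U_0$ receives $1$, and $U_0$ meets every winning coalition. Thus $z\in Q_2\setminus Q$.

The port of $F_7$ has six players. Its minimal winning coalitions are three disjoint pairs and four triples. Each triple meets every pair and every other triple exactly once. Here $\frac12\mathbf 1\in Q$, and the indicator vector of the complement of a triple lies in $Q_2\setminus Q$. ∎

The port of $F_7$ and its subdivisions have the max-flow min-cut property. So this property alone does not account for the invariance found in networks.

**Games with general revenue.** Suppose that $j$ disjoint winning coalitions earn $g(j)$, where $g$ is nondecreasing and $g(0)=0$. We scale a nonzero $g$ so that $g(f)=f$. Put
$$\Gamma^g=(N,g\circ\rho),\qquad d(g)=\min_{0<k<f}\bigl(k-g(k)\bigr).$$
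Thus $d(g)\le0$ means that some partial order pays at least as much per unit as the full order. This holds for all concave $g$ and all thresholds below $f$.

**Theorem 7.** *Let $\Gamma$ have $f\ge2$ and a nonempty integral CS-core, and let it satisfy (a). There is $\delta\in[0,\infty]$, depending only on $\Gamma$, such that for every $g$ as above,*
$$\eta(\Gamma^g)=\eta(\Gamma^*)\iff d(g)\le\delta.$$
*For every $f\ge2$, some network without public arcs has $\delta=0$. Hence $g$ preserves the nucleolus on all plain networks of flow value $f$ if and only if $d(g)\le0$.*

*Proof.* Let $\nu=\eta(\Gamma^*)$. For $0\le k\le f$, put
$$K_k(\alpha)=\operatorname{cone}\{\chi^S:\rho(S)=k,\ \sigma_S(\nu)\le\alpha\}+\mathbb R\mathbf 1.$$
By (2), $K(\alpha)=\sum_{k=0}^fK_k(\alpha)$ is a linear subspace. We claim that
$$K_k(\alpha)=K(\alpha)\qquad(0<k<f).\tag{6}$$
For $\alpha<0$ both sides are $\mathbb R\mathbf 1$, so let $\alpha\ge0$.

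First let $a$ be a vector with $a\cdot z$ constant on $Q=Q_k$. By duality, $a$ is a multiple of $\mathbf 1$ plus a nonnegative combination of the constraints of $Q_k$ that are tight at $\nu$. A tight coalition constraint has $k\le\rho(S)\le\nu(S)=k$, so its vector lies in $K_k(0)$.

For a tight constraint $\nu_i=0$, take a union $T$ of $k$ blocks avoiding $i$. Then $\chi^{T\cup\{i\}}\in K_k(0)$. Also $-\chi^T\in K_k(0)$, because the indicator vectors of all unions of $k$ blocks sum to a multiple of $\mathbf 1$. Hence $\chi^{\{i\}}\in K_k(0)$, and so $a\in K_k(0)$.

Now let $\sigma_S(\nu)\le\alpha$. By Lemma 4, $\sigma_S$ is a nonnegative constant plus a sum of functions $\sigma_{T_j}$ with $\rho(T_j)=k$. Each of them is at most $\alpha$ at $\nu$. The vector $\chi^S-\sum_j\chi^{T_j}$ defines a constant function on $Q$, so it lies in $K_k(0)$. This proves (6).

The excess of $S$ at $\nu$ in $\Gamma^g$ is $\sigma_S(\nu)+\rho(S)-g(\rho(S))$. By (6), the cone in (2) for $\Gamma^g$ is
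$$K_0(\alpha)+K_f(\alpha)+K(\alpha-d),\tag{7}$$
with $d=d(g)$. Let $I$ be the set of real $d$ for which (7) is a subspace for every $\alpha$. Then $\eta(\Gamma^g)=\nu$ exactly when $d(g)\in I$.

We have $0\in I$. Replacing $d$ by $d'<d$ amounts to adding the subspace $K(\alpha-d')$ to (7), so $I$ is closed downwards. For fixed $\alpha$, we have $K(\alpha-d')=K(\alpha-d)$ when $d'<d$ is close enough to $d$. So $I$ contains its supremum $\delta$ if $\delta$ is finite. This proves the first statement.

For the second, take the arcs $su,ut,sv,vt,uv$ and $f-2$ arcs $st$. On $Q$, the arcs $st$ receive $1$, the arc $uv$ receives $0$, and
$$(z_{su},z_{ut},z_{sv},z_{vt})=(p,1-p,q,1-q),\qquad0\le q\le p\le1.$$
The excesses $q$, $p-q$ and $1-p$ sum to $1$. At the relatively interior point $(p,q)=(2/3,1/3)$, every nonconstant excess is a positive multiple of $1/3$. Hence this point is $\nu$.

Let $w$ be $1$ on $sv$ and $ut$, $-1$ on $su$ and $vt$, and $0$ elsewhere. It is parallel to $Q$. Take $\alpha=1/3$ and $d>0$. An excess that is at most $\alpha-d$ at $\nu$ vanishes on $Q$, so $w$ is orthogonal to $K(\alpha-d)$. Coalitions with $\rho(S)=f$ contain all four arcs on which $w\ne0$, so $w$ is orthogonal to $K_f(\alpha)$.

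Coalitions with $\rho(S)=0$ and $\nu(S)\le1/3$ avoid $su$ and $vt$. Thus $w$ is nonnegative on the cone (7), and it is positive on its member $\chi^{\{sv\}}$. This cone is not a subspace, so $\delta=0$. ∎
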